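# A SHORT REGRET ANALYSIS OF AMSGRAD ON MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive gradient methods are standard tools for training machine learning models, and the RAMSGrad algorithm brings their coordinatewise stepsizes to Riemannian manifolds. This paper gives a short proof of the regret bound of RAMSGrad for geodesically convex losses. We regard the algorithm as Riemannian gradient descent with a scalar stepsize and an inexact gradient. The error is controlled by one observation: the momentum never leaves an increasing family of convex sets. No weighted norm is used, and neither moving average is expanded. The proof recovers the known bound with all its constants and allows non-monotone momentum schedules. It also yields $O(\sqrt T)$ regret for suitable parameters, which the known bound does not.

## 1 INTRODUCTION

Many models in machine learning have parameters with a geometric structure, such as covariance matrices or hyperbolic embeddings. Training them leads to problems of the form

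$$\min_{x\in\mathcal M}\ \sum_{t=1}^T F_t(x), \tag{1}$$

where $\mathcal M$ is a Riemannian manifold and $F_t$ is the loss on the $t$-th batch of data.

In Euclidean space, Adam (Kingma & Ba, 2015) and AMSGrad (Reddi et al., 2018) are popular solvers for (1). The standard regret analysis of AMSGrad follows a time-dependent weighted distance to the minimizer. It bounds the steps by expanding both moving averages, which requires $\beta_1<\sqrt{\beta_2}$. Phuong & Phong (2019) found a gap in its treatment of varying momentum and repaired it for particular schedules. Alacaoglu et al. (2020) handled constant momentum by applying the descent inequality to the momentum instead of the gradient. Wang et al. (2021) split off the difference between gradient and momentum in their analysis of an optimistic variant. Luo et al. (2019) confined the coordinatewise stepsizes to a shrinking interval, so that the method approaches SGD, and Savarese (2019) corrected their regret bound. All of these analyses work with weighted norms.

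On manifolds, Zhang & Sra (2016) proved a cosine inequality and used it to analyze gradient descent. Bécigneul & Ganea (2019) carried the analysis of AMSGrad over to product manifolds, with one stepsize per factor. In the same setting, Sakai & Iiduka (2020) obtained a bound in which momentum costs a multiple of $\sum_t\beta_{1t}$. Their result needs a non-increasing momentum schedule and depends on a positive floor for the second moment.

Recently, Anonymous (2027) introduced a RAMSGrad algorithm with one stepsize per coordinate of an orthonormal frame. The main result of that paper, its Theorem 3.5, is a regret bound, and the proof given there is the only one known to us. It passes back and forth between weighted norms and Riemannian distances, and it estimates a triple sum obtained by expanding the moving averages. In reaching its equation (28), it also replaces $1/(1-\beta_{1t})$ by $1/(1-\beta_1)$ in front of a difference of unknown sign. This is the step criticized by Phuong & Phong (2019). In contrast, our argument follows only the Riemannian distance and never divides by $1-\beta_{1t}$.

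Our contributions are the following:

- We prove Theorem 3.5 of Anonymous (2027) using one induction, one telescoping sum and the inequality of arithmetic and geometric means. Neither lemma of that paper is assumed. Its momentum lemma is not needed, and we derive the cosine inequality, which it quotes, from Toponogov's theorem.
- The same proof gives a sharper bound that needs no relation between $\beta_1$ and $\beta_2$ and reaches the rate $O(\sqrt T)$.
- We make explicit two conventions of the original proof: $\varepsilon=0$, and the diameter bound covers the minimizer. We show that the stated bound fails without either one, and we give the additional term for $\varepsilon>0$.

Section 2 fixes notation. Section 3 states the algorithm and the results. Section 4 contains the two counterexamples, and Section 5 concludes. The proofs are in the Appendix.

## 2 PRELIMINARIES

For vectors in $\mathbb R^d$, the product $\odot$, the quotient $\oslash$, square roots, maxima, inequalities and addition of scalars are taken entry by entry. The $i$-th entry of $z$ is $z^{(i)}$, and $\|z\|$ is its Euclidean norm.

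### 2.1 Riemannian Optimization

Let $\mathcal M$ be a connected Riemannian manifold of dimension $d$, with distance $\operatorname{dist}$ and exponential mapping $\operatorname{Exp}$. An orthonormal basis of $\mathrm T_x\mathcal M$ defines a linear isometry $B_x:\mathbb R^d\to\mathrm T_x\mathcal M$. Its inverse $B_x^\flat$ gives the coordinates of a tangent vector. Nothing is required of how $B_x$ depends on $x$.

If $\mathcal M$ is complete, the Hopf–Rinow theorem provides, for any $x,y\in\mathcal M$, a vector $u\in\mathrm T_x\mathcal M$ with $\operatorname{Exp}_xu=y$ and $\|u\|=\operatorname{dist}(x,y)$. We call it a *minimizing vector* from $x$ to $y$. A function is geodesically convex if it is convex along every geodesic. If such a function $F$ is differentiable, then

$$F(x)-F(y)\le-\langle\operatorname{grad}F(x),u\rangle. \tag{2}$$

### 2.2 Curvature Comparison

We use the following classical result (Cheeger & Ebin, 1975, Theorem 2.2).

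**Toponogov's hinge theorem.** *Let $\mathcal M$ be complete with sectional curvature at least $k$, where $k\le0$. Let $u$ be a minimizing vector from $x$ to $y$, and let $\eta\in\mathrm T_x\mathcal M$ be arbitrary. In the complete simply connected surface of constant curvature $k$, form the triangle with two sides of lengths $\|u\|$ and $\|\eta\|$ enclosing the angle between $u$ and $\eta$. Then $\operatorname{dist}(\operatorname{Exp}_x\eta,y)$ is at most the length of its third side.*

Curvature enters the bounds through

$$\zeta(\kappa,D)=\sqrt{|\kappa|}\,D\coth\big(\sqrt{|\kappa|}\,D\big)\ge1,$$

which is read as $1$ when $\kappa D=0$.

## 3 REGRET OF AMSGRAD ON RIEMANNIAN MANIFOLDS

### 3.1 The Algorithm

Algorithm 1 restates Algorithm 2 of Anonymous (2027).

> **Algorithm 1** RAMSGrad
>
> **Require:** $x_1\in\mathcal M$; $\beta_{1t},\beta_2\in[0,1)$; $\alpha_t>0$; $\phi(t)>0$; $\varepsilon\ge0$.
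>
> Set $m_0=v_0=\hat v_0=0$. For $t=1,\dots,T$:
>
> 1. $g_t=B_{x_t}^\flat\operatorname{grad}F_t(x_t)$.
> 2. $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$.
> 3. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t$ and $\hat v_t=\max(\hat v_{t-1},v_t)$.
> 4. Let $M$ and $\mu$ be the largest and smallest entries of $\sqrt{\hat v_t}$. If $M-\mu>\phi(t)$, overwrite $\sqrt{\hat v_t}$ by $M-\frac{\phi(t)}{M-\mu}\big(M-\sqrt{\hat v_t}\big)$.
> 5. $p_t=m_t\oslash(\sqrt{\hat v_t}+\varepsilon)$ and $x_{t+1}=\operatorname{Exp}_{x_t}(-\alpha_tB_{x_t}p_t)$.

If a denominator in Step 5 vanishes, then so does its numerator (see the proof of Lemma 6.2), and the quotient is set to $0$. From now on $\hat v_t$ denotes the value after Step 4, and

$$s_t=\sqrt{\hat v_t},\qquad M_t=\max_i s_t^{(i)},\qquad \mu_t=\min_i s_t^{(i)},\qquad \delta_t=M_t-\mu_t .$$

Step 4 moves every entry toward the largest one, so it preserves the maximum and lowers no entry. Therefore

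$$s_t\ge s_{t-1},\qquad s_t^{(i)}\ge\sqrt{1-\beta_2}\,\big|g_t^{(i)}\big|,\qquad \delta_t\le\phi(t). \tag{3}$$

### 3.2 Convergence Analysis

Let $x_*$ be a minimizer of (1). The following assumptions are made for $1\le t\le T$.

**Assumption 3.1.** *$\mathcal M$ is complete, and its sectional curvature is at least $\kappa$.*

**Assumption 3.2.** *Each $F_t$ is differentiable and geodesically convex.*

**Assumption 3.3.** *$\operatorname{dist}(x_t,x_*)\le D$.*

**Assumption 3.4.** *$\|\operatorname{grad}F_t(x_t)\|\le G$.*

These are the hypotheses used by Anonymous (2027), where $D$ and $G$ are written $D_\infty$ and $G_\infty$. Assumption 3.3 is worded there as a bound between iterates, but it is applied in the form above, after equation (26) of that paper. The regret is

$$Reg_T=\sum_{t=1}^T\big(F_t(x_t)-F_t(x_*)\big).$$

We abbreviate $\zeta=\zeta(\kappa,D)$ and $L=\sqrt{d/(1-\beta_2)}$.

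**Theorem 3.5** (Regret of RAMSGrad)**.** *Run Algorithm 1 with non-increasing stepsizes $\alpha_t$, and let Assumptions 3.1–3.4 hold.*

*(i) With $E_t=\min\{G,L\delta_t\}+2\beta_{1t}\min\{G,LM_t\}$,*

$$Reg_T\le\frac{D^2(\mu_T+\varepsilon)}{2\alpha_T}+\frac{\zeta GL}{2}\sum_{t=1}^T\alpha_t+D\sum_{t=1}^TE_t. \tag{4}$$

*(ii) Suppose further that $\phi(t)=C/t^a$ and $\alpha_t=\alpha/t^b$ with $a,b\in(0,1)$, that $\beta_{1t}\le\beta_1<1$, and that $\gamma=\beta_1/\sqrt{\beta_2}<1$. If $\varepsilon=0$, then*

$$\begin{aligned}Reg_T\le{}&\frac{D^2}{2(1-\beta_1)\alpha}\left(C\frac{T^{1-(a-b)}}{1-(a-b)}+T^b\max_i\sqrt{\hat v_T^{(i)}}\right)\\&+\frac{\zeta+1}{2}\,\frac{\alpha dG\,T^{1-b}}{(1-\beta_1)^2\sqrt{1-\beta_2}\,(1-b)(1-\gamma)}+\frac{D^2}{2(1-\beta_1)}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1t}\sqrt{\hat v_t^{(i)}}}{\alpha_t}.\end{aligned} \tag{5}$$

*If $\varepsilon>0$, the same holds with $\varepsilon D^2T^b/(2\alpha)$ added to the right side.*

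*Proof.* See Appendix 6.3. □

Inequality (5) is Theorem 3.5 of Anonymous (2027), constant for constant. The algorithm is displayed there with $\varepsilon>0$, but the proof analyzes the update with $\varepsilon=0$. Section 4.2 shows that some additional term is unavoidable when $\varepsilon>0$.

**Corollary 3.6.** *Let Assumptions 3.1–3.4 hold, and let $\phi(t)=C/t^a$ and $\alpha_t=\alpha/t^b$ with $a,b\in(0,1)$. For arbitrary $\beta_{1t},\beta_2\in[0,1)$ and $\varepsilon\ge0$,*

$$Reg_T\le\frac{D^2(G+\varepsilon)}{2\alpha}T^b+\frac{\zeta GL\alpha}{2(1-b)}T^{1-b}+\frac{DLC}{1-a}T^{1-a}+2DG\sum_{t=1}^T\beta_{1t}. \tag{6}$$

*Proof.* See Appendix 6.4. □

To compare the two bounds, let $D$, $G$ and the parameters be independent of $T$. The right side of (5) can be $o(T)$ only if $a>b$. It is never $O(\sqrt T)$, because its exponents $1-a+b$ and $1-b$ add up to more than $1$. Bound (6) is $o(T)$ for all $a,b\in(0,1)$ as soon as $\beta_{1t}\to0$. It is $O(\sqrt T)$ when $a\ge b=1/2$ and $\beta_{1t}=O(1/\sqrt t)$.

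## 4 EXAMPLES

This section shows that the two conventions taken from the original proof cannot be dropped. In both examples $\mathcal M=\mathbb R$ and $F_t(x)=\sqrt{1+x^2}$, so that $x_*=0$ and $G=\zeta=1$. The parameters are $\beta_{1t}=\beta_1=0$, $\beta_2=3/4$, $\alpha=C=1$, $a=3/4$ and $b=1/2$. Since $\hat v_T\le1$, the right side of (5) is at most

$$\frac{D^2}{2}\Big(\frac43T^{3/4}+T^{1/2}\Big)+4T^{1/2}. \tag{7}$$

### 4.1 The Diameter Must Cover the Minimizer

Take $T=1$ and $x_1=10$. Then $|x_2-x_1|\le2$, so $D=2$ bounds the distance between the iterates. With this value, (7) equals $26/3$, while $Reg_1=\sqrt{101}-1>9$.

### 4.2 A Positive $\varepsilon$ Must Appear in the Bound

Take $x_1=1$ and $\varepsilon=2T$. Every step moves left by at most $1/(2T)$, so the iterates stay in $[1/2,1]$ and Assumption 3.3 holds with $D=1$. Hence $Reg_T\ge(\sqrt5/2-1)T$, which exceeds (7) for large $T$.

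Multiplying $F_t$, $G$, $C$ and $\varepsilon$ by a common positive factor leaves the iterates unchanged and scales both sides of (5) equally. Thus (5) without an additional term can fail for any prescribed $\varepsilon>0$.

## 5 CONCLUSIONS

RAMSGrad is Riemannian gradient descent with two errors in the gradient, one from the momentum and one from the spread of the coordinatewise stepsizes. Bounding these errors directly proves the known regret bound and improves its rate. Like the original result, our bounds give sublinear regret only if the momentum parameters tend to zero on average. Constant momentum, which Alacaoglu et al. (2020) treat in Euclidean space, is left for future work.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model.

## REFERENCES

Ahmet Alacaoglu, Yura Malitsky, Panayotis Mertikopoulos, and Volkan Cevher. A new regret analysis for Adam-type algorithms. In *International Conference on Machine Learning*, 2020. arXiv:2003.09729.

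Anonymous. Adaptive optimization algorithms on manifolds. Submitted to the *International Conference on Learning Representations*, 2027.

Gary Bécigneul and Octavian-Eugen Ganea. Riemannian adaptive optimization methods. In *International Conference on Learning Representations*, 2019. arXiv:1810.00760.

Jeff Cheeger and David G. Ebin. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.

Diederik P. Kingma and Jimmy Ba. Adam: A method for stochastic optimization. In *International Conference on Learning Representations*, 2015.

Liangchen Luo, Yuanhao Xiong, Yan Liu, and Xu Sun. Adaptive gradient methods with dynamic bound of learning rate. In *International Conference on Learning Representations*, 2019. arXiv:1902.09843.

Tran Thi Phuong and Le Trieu Phong. On the convergence proof of AMSGrad and a new version. *IEEE Access*, 7, 2019. arXiv:1904.03590.

Sashank J. Reddi, Satyen Kale, and Sanjiv Kumar. On the convergence of Adam and beyond. In *International Conference on Learning Representations*, 2018. Revised version: arXiv:1904.09237.

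Hiroyuki Sakai and Hideaki Iiduka. Riemannian adaptive optimization algorithm and its application to natural language processing. arXiv:2004.00897, 2020.

Pedro Savarese. On the convergence of AdaBound and its connection to SGD. arXiv:1908.04457, 2019.

Jun-Kun Wang, Xiaoyun Li, Belhal Karimi, and Ping Li. An optimistic acceleration of AMSGrad for nonconvex optimization. In *Asian Conference on Machine Learning*, 2021. arXiv:1903.01435.

Hongyi Zhang and Suvrit Sra. First-order methods for geodesically convex optimization. In *Conference on Learning Theory*, 2016. arXiv:1602.06053.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.

## 6 APPENDIX

### 6.1 Lemma 6.1

The first lemma is the cosine inequality of Zhang & Sra (2016, Lemma 6), which Anonymous (2027) quotes without proof. It does not involve the algorithm, and a reader who accepts it may go on to Appendix 6.2. The reduction to the hyperbolic plane and the use of the equation $f''=f$ below follow Zhang and Sra.

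**Lemma 6.1** (Cosine inequality)**.** *Under Assumption 3.1, let $u$ be a minimizing vector from $x$ to $y$ with $\|u\|\le D$. Then, for every $\eta\in\mathrm T_x\mathcal M$,*

$$\operatorname{dist}(\operatorname{Exp}_x\eta,y)^2\le\|u\|^2-2\langle u,\eta\rangle+\zeta\|\eta\|^2 .$$

*Proof.* If $u$ and $\eta$ are linearly dependent, the two points lie on one geodesic through $x$, so their distance is at most $\|u-\eta\|$. If $\kappa=0$, Toponogov's theorem gives the same estimate. This suffices in both cases, since $\zeta\ge1$.

Otherwise, rescale the metric so that $|\kappa|=1$. The curvature is then at least $-1$, and $\zeta=D\coth D$. Let $r=\|u\|>0$, and let $\theta\in(0,\pi)$ be the angle between $u$ and $\eta$. By Toponogov's theorem and the hyperbolic law of cosines, the distance is at most $\rho(\|\eta\|)$, where

$$\cosh\rho(\tau)=f(\tau):=\cosh r\cosh\tau-\sinh r\sinh\tau\cos\theta .$$

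Since $f''=f$, the quantity $f^2-1-f'^2$ is constant, with value $\sinh^2r\sin^2\theta>0$. In particular, $\rho$ is positive and smooth. With $w=1-\rho'^2$, these two identities read

$$\rho''=w\coth\rho,\qquad w\sinh^2\rho=\sinh^2r\sin^2\theta .$$

Thus $0<w\le1$. Put $\ell=\sqrt w\,\rho\le\rho$. Convexity of $\sinh$ on $[0,\infty)$ gives $\sinh\ell\le\sqrt w\sinh\rho\le\sinh r$, so $\ell\le D$. Euler's expansion $z\coth z=1+\sum_{n\ge1}2z^2/(z^2+n^2\pi^2)$ now yields

$$\Big(\frac{\rho^2}{2}\Big)''=1+w(\rho\coth\rho-1)=1+\sum_{n\ge1}\frac{2\ell^2}{\rho^2+n^2\pi^2}\le\ell\coth\ell\le\zeta .$$

Integrating twice from $\rho(0)=r$ and $\rho'(0)=-\cos\theta$ gives $\rho(\tau)^2\le r^2-2r\tau\cos\theta+\zeta\tau^2$. Take $\tau=\|\eta\|$. □

### 6.2 Lemma 6.2

The second lemma says that a scalar multiple of the direction $p_t$ approximates the gradient.

**Lemma 6.2.** *Let $c_t=\mu_t+\varepsilon$. Under Assumption 3.4,*

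$$c_t\|p_t\|^2\le GL\qquad\text{and}\qquad\|g_t-c_tp_t\|\le E_t .$$

*Proof.* Consider the convex sets

$$Q_t=\Big\{z\in\mathbb R^d:\ \|z\|\le G,\ \ \sqrt{1-\beta_2}\,|z^{(i)}|\le s_t^{(i)}\text{ for all }i\Big\}.$$

By (3), $Q_{t-1}\subseteq Q_t$ and $g_t\in Q_t$. Since $m_0=0$ and $m_t$ is a convex combination of $m_{t-1}$ and $g_t$, induction gives $m_t\in Q_t$. Hence $\|p_t\|\le L$. Since $g_t$ and $m_{t-1}$ both lie in $Q_t$, we also have

$$\|g_t-m_t\|=\beta_{1t}\|g_t-m_{t-1}\|\le2\beta_{1t}\min\{G,LM_t\}. \tag{8}$$

Next, Step 5 gives

$$m_t=c_tp_t+(s_t-\mu_t)\odot p_t .$$

In each coordinate the two summands are nonnegative multiples of the same number, so each summand has norm at most $\|m_t\|\le G$. For the first summand, this gives $c_t\|p_t\|^2\le GL$. The second also has norm at most $\delta_t\|p_t\|$, so $\|m_t-c_tp_t\|\le\min\{G,L\delta_t\}$. Adding (8) finishes the proof. □

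### 6.3 Proof of Theorem 3.5

*Proof of (i).* We run the usual argument for gradient descent (Zinkevich, 2003; Zhang & Sra, 2016) with $c_tp_t$ in place of the gradient. Let $r_t=\operatorname{dist}(x_t,x_*)$, and let $u_t\in\mathbb R^d$ be the coordinates of a minimizing vector from $x_t$ to $x_*$. Lemma 6.1 with $\eta=-\alpha_tB_{x_t}p_t$ gives

$$-\langle p_t,u_t\rangle\le\frac{r_t^2-r_{t+1}^2}{2\alpha_t}+\frac{\zeta\alpha_t}{2}\|p_t\|^2 .$$

Together with (2) and Lemma 6.2, this implies

$$F_t(x_t)-F_t(x_*)\le-c_t\langle p_t,u_t\rangle+DE_t\le\frac{c_t}{2\alpha_t}\big(r_t^2-r_{t+1}^2\big)+\frac{\zeta GL}{2}\alpha_t+DE_t. \tag{9}$$

The weights $\omega_t=c_t/(2\alpha_t)$ are nonnegative, and they are non-decreasing by (3). With $\omega_0=0$,

$$\sum_{t=1}^T\omega_t\big(r_t^2-r_{t+1}^2\big)\le\sum_{t=1}^T(\omega_t-\omega_{t-1})\,r_t^2\le\omega_TD^2 .$$

Summing (9) over $t$ therefore proves (4). □

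*Proof of (ii).* For $z\ge0$ and $h>0$,

$$D\min\{G,Lz\}\le D\sqrt{GLz}\le\frac{D^2z}{2h}+\frac{hGL}{2}.$$

Apply this to the two parts of $E_t$, with $(z,h)=(\delta_t,\alpha_t)$ and $(z,h)=(M_t,2\alpha_t)$. Then (4) gives

$$Reg_T\le\frac{D^2}{2}\left(\frac{\mu_T}{\alpha_T}+\sum_{t=1}^T\frac{\delta_t}{\alpha_t}\right)+\frac{\zeta+1+4\beta_1}{2}\,GL\sum_{t=1}^T\alpha_t+\frac{D^2}{2}\sum_{t=1}^T\frac{\beta_{1t}M_t}{\alpha_t}+\frac{\varepsilon D^2T^b}{2\alpha}.$$

Each of the first three terms is at most the corresponding term of (5):

- For the first, use $\mu_T+\delta_T=M_T$ and $\delta_t/\alpha_t\le Ct^{b-a}/\alpha$. Since $t^{b-a}$ is monotone, $\sum_{t<T}t^{b-a}\le\int_0^Tt^{b-a}\,\mathrm dt=T^{1-(a-b)}/(1-(a-b))$.
- For the second, use $\sum_{t\le T}\alpha_t\le\alpha T^{1-b}/(1-b)$, $L\le d/\sqrt{1-\beta_2}$ and $1\le1/(1-\gamma)$. Since $\zeta\ge1$, we also have $\zeta+1+4\beta_1\le(\zeta+1)(1+2\beta_1)\le(\zeta+1)/(1-\beta_1)^2$.
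- For the third, use $M_t\le\sum_is_t^{(i)}$. □

### 6.4 Proof of Corollary 3.6

*Proof.* Every entry of $v_t$ is at most $G^2$, by induction. Step 4 preserves the largest entry, so $\mu_T\le M_T\le G$. Moreover, $E_t\le LCt^{-a}+2G\beta_{1t}$ by (3). Insert these estimates in (4), and use $\sum_{t\le T}t^{-q}\le T^{1-q}/(1-q)$ for $q=a$ and $q=b$. □
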